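# How Small Can the Clusters Be? Minimax Cluster Size for Heterogeneous Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of cluster labels from $n\le p$ observations of $K$ unknown Gaussian graphical models on $p$ variables. The graphs have degree at most $D$, and the precision matrices are well conditioned and at squared Frobenius distance at least $\delta^2p$ from one another. For all $\delta$ below a constant, the cluster size needed for exact recovery is, up to constant factors,
$$\frac{D}{\delta^2}\log\Big(1+\frac{\log n}{D\delta^2}\Big).$$
The dimension does not appear. For fixed $D$ and $\delta$, the number of clusters can therefore grow like $n/\log\log n$ and no faster. For correlations of size $\rho$ we also find the constant: at cluster size $\log\log n/\log\{1/(1-\rho^2)\}$, the best accuracy jumps from a vanishing fraction of the labels to all of them. Estimating the graphs takes clusters of size at least of order $\log p$, even with known labels. The lower bound rests on a Kullback–Leibler inequality for a graphical model on a hidden random graph of arbitrary degree.

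# 1 Introduction

When observations come from several subpopulations, each with its own conditional independence graph, one would like to learn both the subpopulations and the graphs. Hao, Sun, Liu and Cheng (2016) proposed to learn them together by a penalized ECM algorithm. They were motivated by applications in which the dimension is large and the number of clusters grows with the sample size. Their Corollary 3.14 lets $K$ diverge polynomially. It requires a good initial value, and its sample size condition implies $n\gtrsim (K^4+K^3p)\log p$. Thus $K$ is at most of order $n^{1/4}$, and the motivating regime $p\ge n$ is not reached.

This leaves two questions. How fast can $K$ grow when the clusters are distinguished only by their networks? And must the networks be estimable before the clusters can be found? We answer both for $p\ge n$.

Our first result identifies the required size $m$ of the smallest cluster. Put
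$$m^*=\frac{D}{\delta^2}\log\Big(1+\frac{\log n}{D\delta^2}\Big).\tag{1.1}$$
If $m\ge Cm^*$, all labels are recovered by a procedure that needs no initial value and no knowledge of $K,m,D,\delta$. If $m\le cm^*$ and $\delta\le c$, no procedure recovers them. For fixed $\delta$ this gives the following orders.

| Graphs | Required cluster size | Largest number of clusters |
|---|---|---|
| bounded degree | $\log\log n$ | $n/\log\log n$ |
| degree $D\le\log n$ | $D\log(1+D^{-1}\log n)$ | $n/m^*$ |
| unrestricted | $\log n$ | $n/\log n$ |

Our second result is a sharp threshold for bounded degree. It also shows that, for cluster sizes between $\log\log n$ and $\log p$, every label can be found although no fixed fraction of the edges can. The reason is that thresholding $m$ observations keeps about $p$ informative entries among about $p^2e^{-cm}$ false ones. This is useless as a graph, but as a quadratic classifier it has signal-to-noise ratio $e^{cm}$, which need only exceed $\log n$.

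One related line of work concerns clusters with different means. For isotropic mixtures, the separation needed for recovery was determined by Ndaoud (2022), Chen and Yang (2021) and Even, Giraud and Verzelen (2024). Sparse means are treated by Jin, Ke and Wang (2017) and, up to logarithmic factors, by Even, Giraud and Verzelen (2025). That classification can succeed where feature selection fails is known from Donoho and Jin (2008) and Ingster, Pouet and Tsybakov (2009), and our upper bound uses this idea. For two labeled classes with different precision matrices, Cai and Zhang (2021) give minimax excess risks, and Wang, Wu and Yao (2021) give phase diagrams in a rare and weak model. We know of no earlier matching bounds for recovering clusters defined by their precision matrices when $p\ge n$.

The closest work to our lower bound is on the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). It shows, by an exact second moment formula, that a hidden bipartite matching of correlated variables has bounded $\chi^2$ divergence from independence however many variables there are. This is essentially the degree-one case of our divergence bound. The Hermite statistic in Section A.3 also follows their use of eigenfunctions. At higher degree the edges interact, and a sparse precision matrix has a dense inverse. We handle this by adding the edges one at a time.

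For notation, $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\circ$ is the entrywise product. We write $M_S$ for $M$ with its entries outside $S$ set to zero, and $Q=\mathcal N(0,I_p)$. The positive constants $c,C$ may change between lines.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

# 2 Methodology

## 2.1 Heterogeneous Graphical Models

Let $\mathcal A=\{\mathcal A_1,\dots,\mathcal A_K\}$ be an unknown partition of $[n]$ with $K\ge2$ and $|\mathcal A_k|\ge m$. We observe independent vectors
$$x_a\sim\mathcal N(\mu_k,\Sigma_k),\qquad a\in\mathcal A_k,\qquad \Omega_k=\Sigma_k^{-1}.$$
This is the mixture model of Hao et al. (2016), conditional on its labels. The means are arbitrary and may coincide. The procedure uses only a number $\beta\ge2$ with $\Sigma_k\preceq\beta I$.

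## 2.2 Certification Algorithm

We begin with a test of whether two observations $x,x'$ have the same law. Its inputs are a symmetric matrix $W$, a vector $\xi$ and a level $L\ge1$. If $W=0$ it accepts. Otherwise, let $\bar W$ be $W/\|W\|_F$ with its eigenvalues clipped to $[-L^{-1/2},L^{-1/2}]$. With $u=x-x'$ and $v=x+x'-\xi$, the test rejects when
$$\|\bar Wu\|_2>4\sqrt\beta\qquad\text{or}\qquad|u^\top\bar Wv|>2\sqrt{\beta L}\,\|\bar Wv\|_2.\tag{2.1}$$

**Lemma 2.1.** Fix $W$, and let $x,x'$ be independent Gaussian vectors with covariances $\Sigma,\Sigma'\preceq\beta I$. There is $C_1=C_1(\beta)$ such that the following hold.

(a) If $x,x'$ have the same law and $\xi$ is fixed, the test rejects with probability at most $3e^{-L}$.

(b) Suppose $\langle W,\Sigma-\Sigma'\rangle>C_1\sqrt L\|W\|_F$, and $\xi$ is an independent Gaussian vector with mean $\mathbb E(x+x')$ and covariance at most $2\beta I$. Then the test rejects with probability at least $1-3e^{-L}$.

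We train the test on two groups of $4h+1$ observations. Let $\xi$ be the sum of their first members. Pair the remaining members within each group, and form the $2h$ differences divided by $\sqrt2$. Using $h$ differences from each group, let $\widehat\Gamma$ be the second moment matrix of the first group minus that of the second. Define $\widehat\Gamma'$ likewise from the other differences. With $\phi(t)=\min\{1,(|t|-1)_+\}$ applied entrywise, set
$$W_0=\widehat\Gamma',\qquad W_\tau=\widehat\Gamma'\circ\phi(\widehat\Gamma/\tau),\quad\tau\in\{1,2^{-1},\dots,2^{-(n-2)}\}.\tag{2.2}$$

Table 1: The certification algorithm

| |
|---|
| **Input:** $x_1,\dots,x_n$ and $\beta$. Set $L=40\log n$. Run Steps 1–3 on every partition whose blocks have at least 15 elements. |
| **Step 1:** Deal the elements of each block, in increasing order, cyclically into three folds. |
| **Step 2:** For $a<b$ in different blocks, take the first fold containing neither. Train on its members in the blocks of $a$ and $b$, in that order, with $h$ as large as possible. Reject the pair if (2.1) rejects $(x_a,x_b)$ for some matrix in (2.2). |
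| **Step 3:** Certify the partition if every such pair is rejected. |
| **Output:** A certified partition with the largest number of blocks. |

# 3 Statistical Guarantee

Throughout, $n\le p$, $n$ exceeds a sufficiently large constant, and $D\in[p]$.

**Condition 3.1.** The eigenvalues of every $\Omega_k$ lie in $[1/\beta,\beta]$.

**Condition 3.2.** Every row of every $\Omega_k$ has at most $D$ nonzero off-diagonal entries.

**Condition 3.3.** $\|\Omega_k-\Omega_l\|_F^2\ge\delta^2p$ for all $k\ne l$.

Conditions 3.1 and 3.3 imply $\delta\le\beta$. The quantities $K,D,\delta$ may vary with $n$.

## 3.1 Upper Bound

Constants in this subsection depend only on $\beta$.

**Lemma 3.4** (*Training*)**.** Suppose Conditions 3.1–3.3 hold, and put $L=40\log n$ and $y=L/(D\delta^2)$. Train on groups from clusters $k\ne l$, with $C_2(D/\delta^2)\log(1+y)\le h\le n$ for a large constant $C_2$. With probability at least $1-Cp^{-4}$, some $W$ in (2.2) satisfies
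$$\langle W,\Sigma_k-\Sigma_l\rangle>C_1\sqrt L\,\|W\|_F .$$

**Theorem 3.5.** Under Conditions 3.1–3.3, if $m\ge Cm^*$, the algorithm returns $\mathcal A$ with probability at least $1-1/n$.

**Remark 3.6.** The proof uses Condition 3.2 only through the fact that $\Omega_k-\Omega_l$ has at most $3Dp$ nonzero entries. Hubs and a dense common part are therefore allowed. Any estimator that needs labels can be run on the output, with its failure probability increased by at most $1/n$.

## 3.2 Lower Bound

Constants in this subsection are absolute. For a prior $\Pi$ on precision matrices, define
$$P_m=\int\mathcal N(0,\Omega^{-1})^{\otimes m}\,d\Pi(\Omega),\qquad\kappa_m=\mathrm{KL}(P_m\,\|\,Q^{\otimes m}).$$
The next lemma is the main step.

**Lemma 3.7** (*Hidden Graph*)**.** Let $\theta>0$ be at most a small constant, with $\theta^2D\le\log^2p$. There is a prior $\Pi$, supported on matrices that satisfy Condition 3.2 and $\|\Omega-I\|_2\le1/2$, with these properties.

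(a) Every draw has $\|\Omega-I\|_F^2\ge\theta^2p/500$. Two independent draws have $\|\Omega-\Omega'\|_F^2\ge\theta^2p/500$ with probability at least $1-e^{-cp}$.

(b) For every $m\ge1$,
$$\kappa_m\le C+Cm^2\theta^4\exp(Cm\theta^2/D).\tag{3.1}$$

For a known $\Omega$ in the support, the divergence would be of order $m\theta^2p$. Hiding the graph removes the dependence on $p$.

The *accuracy* of a labeling $[n]\to[K]$ is its fraction of correct labels, maximized over permutations of $[K]$.

**Theorem 3.8.** Let $\delta\le c$. Consider the instances with zero means that satisfy Conditions 3.1–3.3 with $\beta=2$. The estimator may know $K,m,D,\delta$.

(a) If $Km<n$ and $m\le cm^*$, every estimator fails to return $\mathcal A$ with probability at least $1/2$ on some instance.

(b) Let $n=Km$ and $K\to\infty$, and let $m_K^*$ be (1.1) with $\log K$ in place of $\log n$. If $m=o(m_K^*)$, every estimator has worst-case expected accuracy at most $1/m+o(1)$.

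**Remark 3.9.** For fixed $\delta$ these clusters are very well separated. By the Bhattacharyya bound, an oracle that knows the parameters mislabels an observation with probability at most $Ke^{-c\delta^2p}$. The difficulty comes entirely from not knowing the graphs.

## 3.3 Clustering versus Estimation

Fix $\rho\in(0,1)$, $D\ge1$, $\beta\ge1/(1-\rho)$, $0<\gamma\le\min(\rho,1/5)$ and $\epsilon\in(0,1)$. Constants may now depend on these numbers.

**Condition 3.10.** All means are zero and all variances are one. For each $k\ne l$, at least $\gamma p$ pairs $i<j$ satisfy both $\max(|\Sigma_{kij}|,|\Sigma_{lij}|)\ge\rho$ and $|\Sigma_{kij}-\Sigma_{lij}|\ge\gamma$.

**Theorem 3.11.** Let $n=Km\to\infty$, consider the instances satisfying Conditions 3.1, 3.2 and 3.10, and put
$$m_\rho=\frac{\log\log n}{\log\{1/(1-\rho^2)\}}.$$

(a) If $m\ge(1+\epsilon)m_\rho$, some estimator returns $\mathcal A$ with probability tending to one, uniformly over instances.

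(b) If $m\le(1-\epsilon)m_\rho$, every estimator has worst-case expected accuracy at most $1/m+o(1)$.

(c) Suppose $m=o(\log p)$ and the labels are revealed. Any procedure that lists at most $p^{2-\epsilon}$ pairs of variables captures, in the worst case, a vanishing expected fraction of the edges of $\Omega_1$.

# 4 Discussion

Clustering heterogeneous graphical models can take exponentially fewer observations per cluster than estimating them. Three limits of scope should be noted.

First, the results are statistical. The algorithm of Table 1 takes exponential time, and that of Theorem 3.11 takes time $n^{O(\log\log n)}\mathrm{poly}(p)$. We do not determine the threshold for polynomial time.

Second, $m$ bounds the smallest cluster. With independent uniform labels and fixed $\delta$, Theorem 3.5 applies when $K\le cn/\log n$, since all clusters then have at least $n/(2K)$ members with high probability.

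Third, the lower bound gives each cluster its own edges. If all graphs lie inside one sparse graph, clusters can share information and smaller sizes may suffice.

# APPENDIX

We use Gaussian concentration, the Hanson–Wright inequality and the usual norm bound for Gaussian matrices (Vershynin, 2018), together with the following facts.

- *Fano's inequality.* An event of probability at most $q_0$ under the product of the laws of $U$ and $V$ has probability at most $\{I(U;V)+\log2\}/\log(1/q_0)$ under their joint law.
- *Poincaré and hypercontractivity* (Janson, 1997). A polynomial $F$ of degree $j$ in a Gaussian vector with covariance at most $\beta I$ satisfies $\operatorname{Var}F\le\beta\,\mathbb E\|\nabla F\|_2^2$, and $\|F\|_{L^q}\le q^{j/2}\|F\|_{L^2}$ for $q\ge2$.
- *Regularized random graphs* (Le, Levina and Vershynin, 2017, Theorem 2.1). Let $A$ be the adjacency matrix of $G(p,d_0/p)$, $d_0\ge1$. With probability at least $1-1/p$, the following holds for every set of at most $10p/d_0$ vertices. If some edges at these vertices are deleted, leaving a graph $A'$ of maximum degree $d'$, then $\|A'-\mathbb EA\|_2\le C(\sqrt{d_0}+\sqrt{d'})$.

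# A Proofs of the Theorems

## A.1 Proof of Theorem 3.5

Since $m^*$ increases with $D$ and $\delta\le\beta$, the assumption gives $m\ge15$. For the true partition, $h\ge m/30$ in every test. Lemmas 3.4 and 2.1(b) and a union bound show that $\mathcal A$ is certified with probability at least $1-Cn^{-2}$.

Now fix a candidate $\mathcal B\ne\mathcal A$ with at least $K$ blocks. In each $\mathcal A_k$, call a largest intersection with a block of $\mathcal B$ the *core*, and call the other elements *strays*. Let $s$ be the total number of strays. Then $s\ge1$, since otherwise $\mathcal B$ is a coarsening of $\mathcal A$.

At most $s$ blocks contain no core, so the cores occupy at least $K-s$ blocks. Hence $\mathcal B$ is determined by the strays, at most $s$ mergers of cores, and a representative of the block of each stray. There are at most $n^{4s}$ such candidates.

In each $\mathcal A_k$, take a maximal family of disjoint pairs separated by $\mathcal B$. The unpaired elements lie in one block, so they do not outnumber the core. This gives at least $s/2$ pairs in all, and at least $s/6$ of them use the same training fold. Given the data in that fold, their tests are independent. By Lemma 2.1(a), each rejects with probability at most $3ne^{-L}\le n^{-36}$.

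Some such $\mathcal B$ is therefore certified with probability at most $\sum_{s\ge1}n^{4s-6s}\le2n^{-2}$. ∎

## A.2 Proof of Theorem 3.8

Let $L=\log n$ in (a) and $L=\log K$ in (b). If $D>L/\delta^2$, replace $D$ by $\lceil L/\delta^2\rceil$. This shrinks the class and changes the threshold by at most a constant factor. We may thus assume $D\delta^2\le2L$ and apply Lemma 3.7 with $\theta^2=500\delta^2$.

Write $y=L/(D\delta^2)$, and suppose $m\le c_0(D/\delta^2)\log(1+y)$ with $c_0$ small. Since $\sqrt{1+y}\,\log(1+y)\le y$, (3.1) gives
$$\kappa_m\le\kappa_{2m}\le C+Cc_0\,mD\delta^2\log(1+y)\sqrt{1+y}\le C+Cc_0mL.\tag{A.1}$$
In both constructions below, Condition 3.3 fails with prior probability at most $K^2e^{-cp}=o(1)$. It therefore suffices to bound performance under the prior.

**Part (a).** Start from a partition in which $\mathcal A_2,\dots,\mathcal A_K$ have size $m$, so that $|\mathcal A_1|>m$. Let $\Omega_1=I$, and draw the other precision matrices independently from $\Pi$. Move a uniformly chosen element of $\mathcal A_1$ to a uniformly chosen other cluster. There are $|\mathcal A_1|(K-1)\ge n/2$ possible partitions.

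For each of them, the divergence of the data law from that of the starting partition is
$$\mathrm{KL}(P_{m+1}\|P_m\otimes Q)=\kappa_{m+1}-\kappa_m.$$
The increments $\kappa_{j+1}-\kappa_j=\kappa_1+I(x_{j+1};x_1,\dots,x_j)$ are nondecreasing by exchangeability. So this divergence is at most $\kappa_{2m}/m\le C+Cc_0\log n$. It bounds the mutual information between partition and data. For small $c_0$, Fano's inequality bounds the success probability by $1/4$.

**Part (b).** Draw a balanced labeling $z$ uniformly, and all $\Omega_k$ independently from $\Pi$. Comparison with $Q^{\otimes n}$ gives $I(z;x_1,\dots,x_n)\le K\kappa_m$.

Any $t$ specified labels are correct with probability at most $m^t(n-t)!/n!\le(e/K)^t$. For $\eta>0$, a labeling independent of $z$ thus has accuracy at least $1/m+\eta$ with probability at most
$$K!\,(2e)^nK^{-K-\eta n}\le(2e)^nK^{-\eta n}.$$
For large $K$, Fano's inequality gives
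$$\mathbb P(\text{accuracy}\ge1/m+\eta)\le\frac{\kappa_m+1}{m(\eta\log K-2)}.\tag{A.2}$$
This tends to zero by (A.1) with $c_0=o(1)$. ∎

## A.3 Proof of Theorem 3.11

**Part (a).** Let $h=\lceil(1+\epsilon/2)m_\rho\rceil$, so that $h+2\le m$. Let $\ell$ be the least even integer above $h\rho^2/(1-\rho^2)$. With $H_\alpha$ the orthonormal Hermite polynomials on $\mathbb R^h$, define
$$g(y,y')=\sum_{|\alpha|=\ell}H_\alpha(y)H_\alpha(y'),\qquad N=\binom{h+\ell-1}{\ell}.$$
Stirling's formula gives
$$N\rho^{2\ell}=(1-\rho^2)^{-h(1+o(1))}\ge(\log n)^{1+\epsilon/3}.\tag{A.3}$$
Suppose $y,y'$ are standard Gaussian vectors with cross-covariance $\sigma I$. Then $\mathbb EH_\alpha(y)H_{\alpha'}(y')=\sigma^{|\alpha|}\mathbb 1(\alpha=\alpha')$. Expanding the products $H_\alpha H_{\alpha'}$ in this basis and using hypercontractivity, we get
$$\mathbb Eg=N\sigma^\ell,\qquad\mathbb Eg^2\le N+|\sigma|\sum_{\alpha,\alpha'}\|H_\alpha H_{\alpha'}\|_{L^2}^2\le N+C^h|\sigma|.$$

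For a set $S$ of $h$ observations and two further observations $a',b'$, put $y_i=(x_{si})_{s\in S}$, $W_{ii}=0$ and
$$W_{ij}=g(y_i,y_j)\,(x_{a'i}x_{a'j}-x_{b'i}x_{b'j}),\qquad i\ne j.$$
Declare $a,b$ to be in different clusters if (2.1), with $\xi=0$ and $L=(h+5)\log n$, rejects for some $(S,a',b')$ avoiding $a,b$. By Lemma 2.1(a), a false declaration occurs with probability at most $3/n$.

Let $a\in\mathcal A_k$, $b\in\mathcal A_l$, $k\neq l$, and $\Gamma=\Sigma_k-\Sigma_l$. By symmetry, assume that half the pairs in Condition 3.10 have $|\Sigma_{kij}|\ge\rho$. Fix $S,a'$ in $\mathcal A_k$ and $b'$ in $\mathcal A_l$, avoiding $a,b$. Since $\ell$ is even and $\sum_{ij}|\Sigma_{kij}|\le\beta p^{3/2}$,
$$\mathbb E\langle W,\Gamma\rangle=N\sum_{i\ne j}\Sigma_{kij}^\ell\Gamma_{ij}^2\ge\gamma^3pN\rho^\ell,\qquad\mathbb E\|W\|_F^2\le Cp^2N.$$

To control fluctuations, expand $\Sigma_k=\beta^{-1}\sum_{s\ge0}(I-\Omega_k/\beta)^s$. The terms with $s\le R$ occupy at most $(D+1)^R$ entries of a row. Each row therefore has $\ell_1$ norm at most $\beta(D+1)^{R/2}+\beta\sqrt p\,(1-\beta^{-2})^{R+1}$. For $R=\lfloor\log p/(2\log(D+1))\rfloor$ this is at most $Cp^{1/2-c}$. The same holds for $\Sigma_l$, and hence for $\Gamma$.

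Variable $i$ enters only row and column $i$ of $W$. Each $W_{ij}$ and its derivatives have $L^4$ norm at most $C^h$. The Poincaré inequality gives
$$\operatorname{Var}\langle W,\Gamma\rangle\le C^hp^{2-2c},\qquad\operatorname{Var}\|W\|_F^2\le C^hp^3.$$
Both quantities are polynomials of degree $O(h)$. By hypercontractivity with $q=4\log n$, each lies within $(\log n)^{O(h)}=p^{o(1)}$ standard deviations of its mean, with probability at least $1-n^{-4}$. Then
$$\langle W,\Gamma\rangle/\|W\|_F\ge c\sqrt N\rho^\ell,$$
which exceeds $C_1\sqrt L$ by (A.3). Lemma 2.1(b) and a union bound over $a,b$ prove (a).

**Part (b).** Choose $T=\lfloor p/4\rfloor$ edges in turn, each uniformly among the pairs of unmatched variables. At least $p^2/9$ pairs are available at each step. Give each matched pair correlation $\rho$, and make all else independent. Two independent matchings share at least $T/2$ edges with probability at most $2^T(9T/p^2)^{T/2}$. Hence $K$ independent draws satisfy all the conditions with probability $1-o(1)$.

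Apply Lemma B.1 below with $Z=1$ and $w_t=\prod_{a\le m}\psi_{e_t,+}(x_a)$, where $r=\rho$. Given the matching, (B.4) shows that $\prod_a\psi_{e,+}(x_a)$ has mean $(1-\rho^2)^{-m}$ if $e$ is an edge, and mean $1$ otherwise. Thus
$$\kappa_m\le\log2+(9T^2/p^2)(1-\rho^2)^{-m}\le1+(\log n)^{1-\epsilon}.$$
Since $\log K\sim\log n$, (A.2) proves (b).

**Part (c).** Under the same prior, the labeled data carry information at most $(mT/2)\log\{1/(1-\rho^2)\}$ about the first matching. A fixed list of $p^{2-\epsilon}$ pairs contains at least $\eta T$ of its edges with probability at most $2^T(9p^{-\epsilon})^{\eta T}$. By Fano's inequality, a data-dependent list does so with probability $O(m/\log p)$, for each fixed $\eta>0$. ∎

# B Proofs of Key Lemmas

## B.1 Proof of Lemma 2.1

Write $u=\nu+u_0$ with $\nu=\mathbb Eu$. Since $\|\bar W\|_F\le1$ and $\|\bar W\|_2\le L^{-1/2}$, Gaussian concentration gives $\|\bar Wu_0\|_2\le\sqrt{2\beta}(1+\sqrt2)<4\sqrt\beta$ with probability at least $1-e^{-L}$.

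In (a), $\nu=0$ and $u$ is independent of $v$. The second event in (2.1) then has probability at most $2e^{-L}$.

In (b), if $\|\bar W\nu\|_2>8\sqrt\beta$, the first event has probability at least $1-e^{-L}$. Suppose otherwise. Clipping changes $W/\|W\|_F$ by at most $\sqrt L$ in nuclear norm, so
$$\mathbb Eu_0^\top\bar Wv=\langle\bar W,\Sigma-\Sigma'\rangle\ge(C_1-\beta)\sqrt L.$$
The vector $v$ is centered. By Gaussian concentration and Hanson–Wright, each of
$$|\nu^\top\bar Wv|\le C\sqrt L,\qquad\|\bar Wv\|_2\le C,\qquad|u_0^\top\bar Wv-\mathbb Eu_0^\top\bar Wv|\le C\sqrt L$$
fails with probability at most $e^{-L}$. For large $C_1$, they imply the second event. ∎

## B.2 Proof of Lemma 3.4

Here $c,C$ do not depend on $C_2$, and each probabilistic bound fails with probability $O(p^{-4})$. Put $\Delta=\Omega_l-\Omega_k$, $\Gamma=\Sigma_k-\Sigma_l=\Sigma_k\Delta\Sigma_l$ and $G=\|\Gamma\|_F$. Then
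$$\beta^{-2}\|\Delta\|_F\le G\le\beta^2\|\Delta\|_F,\qquad\langle\Gamma,\Delta\rangle\ge\beta^{-2}\|\Delta\|_F^2.$$
We have $p\delta^2\ge h\delta^2\ge C_2\log(1+L/\delta^2)$. Considering $\delta^2\le p^{-1/2}$ and $\delta^2>p^{-1/2}$ separately, we obtain
$$G^2\ge cC_2\log p,\qquad G^2\ge c\delta^2p\ge cp/h.\tag{B.1}$$
Let $E=\widehat\Gamma-\Gamma$ and $E'=\widehat\Gamma'-\Gamma$. They are independent copies, with $\mathbb EE_{ij}^2\le C/h$ and $\mathbb P(|E_{ij}|>t)\le2e^{-cht^2}$ for $0<t\le1$.

**Step I: concentration.** Let $S$ be a symmetric index set with at most $b$ entries per row, and let $F\ge0$ be a function of $E_S$ that is 1-Lipschitz in Frobenius norm. We claim
$$F\le2(\mathbb EF^2)^{1/2}+Ch^{-1}\sqrt{(h+b+\log p)\log p}.\tag{B.2}$$

Write $\widehat\Gamma=Y^\top JY/h$, where $Y$ is the $2h\times p$ matrix of differences and $J$ is diagonal with entries $\pm1$. Let $Y_{(i)}$ consist of the columns $j$ with $(i,j)\in S$. The convex set $\{\max_i\|Y_{(i)}\|_2\le C\sqrt{h+b+\log p}\}$ has probability at least $1-p^{-4}$. The derivative of $Y\mapsto E_S$ in direction $H$ has norm at most $2h^{-1}\|H\|_F\max_i\|Y_{(i)}\|_2$.

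Compose $F$ with the projection onto this convex set. By Markov's inequality, the composition has median at most $2(\mathbb EF^2)^{1/2}$. Gaussian concentration now proves (B.2). For $b=p$, its last term is at most $\varepsilon_0=C\sqrt{p\log p}/h$.

**Step II: the mask.** We find a matrix $W=\widehat\Gamma'\circ\Phi$ in (2.2) with
$$\sum_{ij}\Gamma_{ij}^2\Phi_{ij}\ge cG^2,\qquad\frac{\|\Phi\|_F}{\sqrt h}\le C\Big(G+\varepsilon_0+\frac{\delta^2p}{\sqrt{C_2L}}\Big).\tag{B.3}$$
If $y\le1$, then $h\ge C_2L/(2\delta^4)$, and $\Phi\equiv1$ works.

If $y>1$, take the largest power of two $\tau$ with $\tau^2\le\delta^2/(54\beta^4D)$. Then $h\tau^2\ge cC_2\log(1+y)$, so $n^{-1/2}\le\tau\le1$ and $\tau$ is in the grid. Let $\Phi=\phi(\widehat\Gamma/\tau)$ and $S=\{(i,j):|\Gamma_{ij}|\ge3\tau\}$.

By Cauchy–Schwarz, the squared norm of $\Gamma$ on the support of $\Delta$ is at least $\beta^{-4}\|\Delta\|_F^2$. Entries of that support outside $S$ contribute at most $27Dp\tau^2$, which is at most half this amount. Hence $\|\Gamma_S\|_F^2\ge G^2/(2\beta^8)$.

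The set $S$ has at most $G^2/\tau^2$ entries, and at most $\beta^2/\tau^2\le h$ per row. On $S$, $\Phi_{ij}<1$ forces $|E_{ij}|\ge|\Gamma_{ij}|/3$. By (B.2),
$$\sum_S\Gamma_{ij}^2(1-\Phi_{ij})\le9\|E_S\|_F^2\le\frac{CG^2}{h\tau^2}+\frac{C\log^2p}{h}.$$
With (B.1), this proves the first part of (B.3).

Next, $\mathbb E\|\Phi\|_F^2\le4G^2/\tau^2+2p^2e^{-ch\tau^2}$, and $\tau\|\Phi\|_F$ is 1-Lipschitz in $E$. The second part follows from (B.2), because $h\tau^2\ge1$ and $e^{-ch\tau^2}/h\le1/(hy)\le2\delta^4/(C_2L)$.

**Step III: the margin.** Condition on $\Phi$. By Hanson–Wright and (B.1),
$$|\langle E',\Gamma\circ\Phi\rangle|\le CG\log p/\sqrt h=o(G^2).$$
Hence $\langle W,\Gamma\rangle\ge cG^2$. By (B.2), $\|W\|_F\le G+C\|\Phi\|_F/\sqrt h+\varepsilon_0$. Combining these with (B.1) and (B.3),
$$\frac{\sqrt L\,\|W\|_F}{\langle W,\Gamma\rangle}\le\frac C{\sqrt{C_2}}+\frac{C\log p}{\sqrt p}<\frac1{C_1}.\qquad∎$$

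## B.3 A Sequential Divergence Bound

The following is a sequential form of the variational bound of Barber and Agakov (2003).

**Lemma B.1.** Let $\omega=(T,\omega_1,\dots,\omega_T)$ be a random sequence with finitely many possible values. For $Y=(x_1,\dots,x_m)$, let $w_t(Y)>0$ depend only on $T,\omega_1,\dots,\omega_t$ and $Y$. For fixed $Y$, let $N_t(Y)$ be its mean given $T,\omega_1,\dots,\omega_{t-1}$.

Suppose that $f_\omega=Z_\omega^{-m}\prod_tw_t$ is a density relative to $Q^{\otimes m}$ for all $\omega$ in an event $\mathcal E$ of probability at least $1/2$. Draw $\omega$ conditionally on $\mathcal E$, and then $Y$ from $f_\omega$. The law $P$ of $Y$ satisfies
$$\mathrm{KL}(P\|Q^{\otimes m})\le\log2-m\,\mathbb E\log Z_\omega+\mathbb E\sum_t\{N_t(Y)-1\}.$$

*Proof.* For fixed $Y$, the product $\Lambda=\prod_tw_t/N_t$ has mean one under the unconditioned law of $\omega$. Its mean given $\mathcal E$ is therefore at most two. If $f$ is the density of $P$, it follows that
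$$\mathbb E\frac{f(Y)Z_\omega^m}{\prod_tN_t(Y)}=\mathbb E\frac{f(Y)\Lambda}{f_\omega(Y)}=\int f\;\mathbb E_\omega[\Lambda\mid\mathcal E]\,dQ^{\otimes m}\le2.$$
Apply Jensen's inequality and $\log N_t\le N_t-1$. ∎

For a pair $e=\{u,v\}$, a sign $\varepsilon$ and $r\in(0,1)$, let $R=\varepsilon r\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let $\psi_{e,\varepsilon}(x)$ be the density of $\mathcal N(0,I+R)$ relative to $\mathcal N(0,I_2)$, evaluated at $(x_u,x_v)$. If $\Sigma=I+B$ and the $2\times2$ block $b_e$ of $B$ on $e$ has $\|b_e\|_2<1$, a Gaussian integral gives
$$z_{e,\varepsilon}(\Sigma):=\int\psi_{e,\varepsilon}\,d\mathcal N(0,\Sigma)=\det(I-b_eR)^{-1/2}=\{(1-\varepsilon rB_{uv})^2-r^2B_{uu}B_{vv}\}^{-1/2}.\tag{B.4}$$
For small $r$, this implies
$$\log z_{e,\varepsilon}(\Sigma)=\varepsilon rB_{uv}+O(r^2\|b_e\|_F^2).\tag{B.5}$$

## B.4 Proof of Lemma 3.7

**Step I: construction.** Put $r=\theta/\sqrt D$ and $d=D/100$. Draw $G_0\sim G(p,d/p)$, list its edges $e_1,\dots,e_T$ in uniformly random order, and give them independent uniform signs $\varepsilon_t$. Accept $e_t$ unless one of its endpoints already has $D$ accepted edges.

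Let $A_t$ and $\mathrm{Deg}_t$ be the signed adjacency matrix and the degree matrix of the edges accepted up to time $t$. The product of their factors $\psi_{e_s,\varepsilon_s}$, times the density of $Q$, is proportional to $\exp(-x^\top\Omega^{(t)}x/2)$, where
$$\Omega^{(t)}=I+\frac{r^2\mathrm{Deg}_t-rA_t}{1-r^2}.$$
This is a multiple of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014). Write $\Omega=\Omega^{(T)}$, and let $Z$ be the $Q$-integral of the product of all accepted factors.

With probability $1-o(1)$, $0.4pd\le T\le0.6pd$. The number of rejections is at most $\sum_i(\deg_{G_0}i-D)_+$. Since $(j-D)_+\le j(j-1)/D$ for integers $j\ge0$, its mean is at most $pd/100$. So, with probability at least $0.95-o(1)$,
$$T\le pD/100,\quad\text{and at least }pD/500\text{ edges are accepted}.\tag{B.6}$$

**Step II: spectral norm.** We claim that, with probability at least $0.96-o(1)$,
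$$\max_t\|A_t\|_2\le C_0\sqrt D.\tag{B.7}$$
For $D\le200$, the degree bound suffices.

For $D>200$, Chebyshev's and Markov's inequalities show that, with probability at least $0.98$, at most $p/D$ vertices have degree above $D$ in $G_0$. Every rejected edge meets one of them. The positive and the negative edges of $G_0$ each form a $G(p,d/(2p))$. Apply the theorem of Le, Levina and Vershynin to both and subtract. The expectations cancel, which bounds $\|A_T\|_2$. Given the unsigned sequence, the $A_t$ are partial sums of independent symmetric matrices. By Lévy's maximal inequality, passing to the maximum over $t$ at most doubles the failure probability.

Under (B.7), each $\Omega^{(t)}$ and its inverse lie within $C\theta\le1/2$ of $I$ in spectral norm.

**Step III: variances and the normalizing constant.** Condition on $T\le pD/100$. Given the past, $e_t$ is uniform on at least $p^2/3$ pairs, and $\varepsilon_t$ is an independent sign. In this step, stop accepting edges once $\|A_t\|_2>C_0\sqrt D$. This changes nothing under (B.7).

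Let $\eta_t$ be the diagonal of $(\Omega^{(t)})^{-1}-I$. Consider an accepted edge $e=\{u,v\}$, with current covariance $\Sigma=I+B$ and $\eta=\eta_{t-1}$. Let $V$ consist of columns $u,v$ of $\Sigma$. By Woodbury's identity, the new covariance is
$$\Sigma+V(R^{-1}-b_e)^{-1}V^\top,\qquad(R^{-1}-b_e)^{-1}=R+O(r^2\|b_e\|_F).$$
Hence
$$\eta_{t,i}-\eta_i=2\varepsilon_tr\Sigma_{iu}\Sigma_{iv}+O\big(r^2\|b_e\|_F(\Sigma_{iu}^2+\Sigma_{iv}^2)\big).$$
The first term has mean zero over the sign. Writing $s_u=\sum_i|\eta_i|\Sigma_{iu}^2$, the conditional mean of $\|\eta_t\|_2^2-\|\eta\|_2^2$ is at most
$$\frac C{p^2}\sum_{e=\{u,v\}}\Big\{r^2\sum_i\Sigma_{iu}^2\Sigma_{iv}^2+r^4\|b_e\|_F^2+r^2\|b_e\|_F(s_u+s_v)\Big\}.$$
The symmetric matrix $\Sigma\circ\Sigma$ has bounded row sums. Therefore $\sum_e\sum_i\Sigma_{iu}^2\Sigma_{iv}^2\le Cp$ and $\sum_e(s_u+s_v)^2\le Cp\|\eta\|_2^2$. Also $\|B\|_F^2\le C\theta^2p$, so
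$$\sum_e\|b_e\|_F^2\le Cp(\|\eta\|_2^2+\theta^2).\tag{B.8}$$
By Cauchy–Schwarz, the conditional mean is at most $(Cr^2/p)(1+\|\eta\|_2^2)$. Since $\eta_0=0$, iteration gives
$$\mathbb E\|\eta_t\|_2^2\le(1+Cr^2/p)^T-1\le C\theta^2.$$

Next, $\log Z$ is the sum of $\log z_{e_t,\varepsilon_t}$ over accepted edges, each evaluated at the current covariance. The leading terms in (B.5) form a martingale with variance at most $CTr^2\theta^2/p\le C\theta^4$. By (B.8), the remainders have total expected absolute value at most $C\theta^4$. By Markov's inequality, with probability at least $0.95$,
$$\|\eta_T\|_2^2+|\log Z|\le C\theta^2.\tag{B.9}$$

**Step IV: covariances.** Let $\Sigma=\Omega^{-1}$. We show that, outside an event of probability $o(1)$, (B.7) implies
$$\max_{i\ne j}|\Sigma_{ij}|\le Cr.\tag{B.10}$$
Let $M$ be $\Omega$ without row and column $i$. The Schur complement formula gives
$$\Sigma_{ij}=\frac{r\Sigma_{ii}}{1-r^2}\sum_{k\sim i}\varepsilon_{ik}(M^{-1})_{kj},$$
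where the sum is over the neighbors of $i$ in the accepted graph. Condition on the unsigned sequence and on the signs of edges not at $i$. This fixes $M$ and leaves the $\varepsilon_{ik}$ independent. We need only consider $\|M-I\|_2\le C\theta\le1/2$.

Call $k\sim i$ *near* if it is within distance $\ell$ of $j$ after $i$ is deleted. By the Neumann series for $M^{-1}$, the coefficients of the other neighbors have Euclidean norm at most $2(C\theta)^{\ell+1}$. We choose $\ell$ so that this is at most $C/\sqrt{\log p}$.

- If $\theta^2\le1/\log p$, take $\ell=0$. At most one neighbor is near.
- Otherwise $D\le\log^3p$, and we take $\ell=\lceil\log_2\log p\rceil$. Three near neighbors would give two vertices joined by three internally disjoint paths, with $t\le3\ell+3$ edges and $t-1$ vertices in all. The expected number of these subgraphs in $G_0$ is at most $\sum_{t\le3\ell+3}t^2D^t/p=o(1)$. So, with probability $1-o(1)$, no pair $i,j$ has three near neighbors.

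Each near coefficient is at most $2$ in absolute value. By Hoeffding's inequality, the sum over the other neighbors exceeds a large constant in absolute value with probability at most $p^{-3}$. A union bound proves (B.10).

**Step V: conclusion.** Let $\mathcal E$ be the intersection of (B.6), (B.7), (B.9) and (B.10). Its probability exceeds $1/2$. Let $\Pi$ be the law of $\Omega$ given $\mathcal E$.

A draw has $N\ge pD/500$ edges, each giving two entries of magnitude at least $r$. An independent draw contains at least half of these edges with probability at most $2\cdot2^N(d/p)^{N/2}\le2\cdot5^{-N}$. This proves (a).

For (b), apply Lemma B.1 with $w_t=\prod_{a\le m}\psi_{e_t,\varepsilon_t}(x_a)$ if $e_t$ is accepted, and $w_t=1$ otherwise. Fix $\omega\in\mathcal E$, with final covariance $\Sigma=I+B$. By (B.5) and (B.10),
$$\frac12\sum_{\varepsilon=\pm1}z_{e,\varepsilon}(\Sigma)^m\le\cosh(mrB_{uv})\,e^{Cmr^2\|b_e\|_F^2}\le1+Cm^2r^2\|b_e\|_F^2\,e^{Cmr^2}.$$
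The quantity $N_t$ averages over both signs and at least $p^2/3$ pairs. A pair that would be rejected contributes $1$. By (B.8) and (B.9),
$$\mathbb E[N_t-1\mid\omega]\le Cm^2r^2e^{Cmr^2}\theta^2/p.$$
Summing over $T\le pD/100$ steps gives $Cm^2\theta^4e^{Cm\theta^2/D}$. Finally, $m|\log Z|\le Cm\theta^2\le C(1+m^2\theta^4)$. This proves (3.1). ∎

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields* **131** 528–552.

Barber, D. and Agakov, F. (2003). The IM algorithm: a variational approach to information maximization. *Advances in Neural Information Processing Systems* **16**.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics* **49**. arXiv:1912.02872.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory* **67**.

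Donoho, D. and Jin, J. (2008). Higher criticism thresholding: optimal feature selection when useful features are rare and weak. *Proceedings of the National Academy of Sciences* **105**.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

Hao, B., Sun, W. W., Liu, Y. and Cheng, G. (2016). Simultaneous clustering and estimation of heterogeneous graphical models. arXiv preprint.

Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

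Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. *Annals of Statistics* **45**.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures and Algorithms* **51**. arXiv:1506.00669.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics* **50**.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems* **27**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, W., Wu, J. and Yao, Z. (2021). High dimensional quadratic discriminant analysis: optimality and phase transitions. arXiv:2108.10802.
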